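# Near-Optimal Removal of Short Cycles for Reconstruction Prevention in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralised learning, users repeatedly obtain the sum of their neighbours' private values, and colluding users may combine these sums to reconstruct individual values. Dekker, Erkin, and Conti showed that $k$ adversaries cannot do so if the network's girth exceeds $2k$. However, removing short cycles slows down convergence, and the standard method for doing so can lose a factor exponential in $k$.

In this work, we determine the worst-case cost of this countermeasure up to logarithmic factors. We prove that every graph with $n$ nodes and maximum degree $\Delta$ has, for every $g$, a spanning subgraph of girth greater than $g$ in which all original edges can be routed with congestion $O(\Delta g\log^4 n)$ along paths of length $O(g\log^3 n)$. The subgraph therefore approximates every cut within $\tilde O(\Delta g)$ and the entire Laplacian within $\tilde O(\Delta g^2)$. We assume no expansion, and we neither add nor reweight edges.

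Consequently, every network of bounded or nearly uniform degree can be made to resist $k$ adversaries while distributed averaging slows down by a factor of only $\tilde O(k^2)$. We also show that, when users may be offline, the absence of short even cycles is both sufficient and, barring degenerate networks, necessary for resistance. It follows that no choice of edges improves on the quadratic dependence.

## 1 Introduction

Decentralised learning lets users train a shared model by communicating only with their neighbours in a peer-to-peer network. Privacy-preserving summation hides the individual contributions to each exchange. It does not hide what follows from several exchanges together: adversaries with overlapping neighbourhoods obtain a system of linear equations, which may determine another user's value.

Dekker, Erkin, and Conti [11] proposed to prevent such reconstruction through the network's topology. They proved that $k$ adversaries need a cycle of length at most $2k$, so it suffices to *stretch* the network by removing edges until no such cycle remains. In their simulations, stretching slowed down distributed averaging considerably. They left open whether a better choice of edges avoids this cost, and whether their condition can be replaced by one that is also necessary. Their follow-up work [12] formulates the optimal graph stretching problem and compares heuristics experimentally.

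The difficulty lies in the traffic of the removed edges. It is easy to give each removed edge a short detour, but exponentially many detours may then share one edge. For girth $g$ and maximum degree $\Delta$, the best general bound we know of on the resulting loss is $\Delta^{O(g)}$. Better bounds are known for graphs with strong expansion [7].

In this work, we solve the stretching problem for all networks and all girths, in the worst-case sense and up to logarithmic factors. Concretely, we show the following.

- Every graph embeds in one of its spanning subgraphs of girth greater than $g$ with congestion $O(\Delta g\log^4 n)$ and dilation $O(g\log^3 n)$ (Theorem 2).
- If the ratio between the largest and smallest degree is bounded, resisting $k$ adversaries slows down averaging by a factor $\tilde O(k^2)$ (Corollary 1). Here $\tilde O$ hides powers of $\log n$.
- If users may be offline, resistance is characterised by the shortest even cycle (Theorem 1). On cubic expanders, every resistant subgraph is therefore slower by a factor $\Omega(k^2/\log^2 n)$, for all $k\le\sqrt n$ (Theorem 3).

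Section 2 covers related work, and Section 3 fixes the model. Section 4 determines which cycles must be removed. Section 5 shows how to remove them and what this costs. Section 6 concludes.

## 2 Related Work

### 2.1 Reconstruction Attacks

The relation between cycles and disclosure goes back to Chin [9], who studied sums over two records. Pasquini et al. [18] describe differencing attacks on secure aggregation in decentralised learning, and Yu et al. [20] attack sums with hidden coefficients. El Mrini et al. [13] exploit knowledge of the update rule, which lies outside our model. The sufficiency half of Theorem 1 is essentially the argument of Dekker et al. [11]; the converse is our addition.

### 2.2 Subgraphs of High Girth

The greedy spanner of Althöfer et al. [3] has high girth and short detours, but does not control congestion. Foucaud et al. [14] find high-girth subgraphs with many edges or large minimum degree.

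The closest work is by Benjamini, Frączyk, and Kun [7]. They find spanning expanders of large girth in regular graphs with sufficiently large spectral gap, and suggest sparsification with large girth as a future direction. They also conjecture that every bounded-degree expander can be stretched to logarithmic girth at constant loss. Our bounds lose logarithmic factors, so they do not imply that conjecture, but they hold for every graph, every girth, and every eigenvalue. Kun [15] and Paredes [17] obtain high girth using edges outside the original graph.

Spectral sparsifiers [6] and low-congestion spanners [10] reduce the number of edges, but may retain short cycles, and a single short cycle can enable an attack. Spanning tree congestion [8] corresponds to the extreme case $g\ge n$.

Our proof borrows exponential shifts from Miller et al. [16], heavy paths from Sleator and Tarjan [19], and exponential edge prices from Aspnes et al. [4]. The counting in Lemma 7 adapts an idea from the analysis of online Steiner forests by Awerbuch et al. [5].

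## 3 Preliminaries

We recall two facts about graphs in Section 3.1, and state our assumptions in Section 3.2.

### 3.1 Graphs and Embeddings

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes and maximum degree $\Delta$, and $q=\lceil\log_2 n\rceil$. The *energy* of $x\in\mathbb R^V$ is $\mathcal E_G(x)=\sum_{uv\in E}(x_u-x_v)^2$.

An *embedding* of $G$ in a spanning subgraph $H$ assigns to each edge of $G$ a path in $H$ with the same ends. Its *dilation* is the greatest length of these paths. Its *congestion* is the greatest number of them that share an edge.

**Lemma 1.** *Suppose $G$ embeds in $H$ with congestion $a$ and dilation $b$. Then $H$ contains at least a $1/a$ fraction of every cut of $G$, and $\mathcal E_H\le\mathcal E_G\le ab\,\mathcal E_H$.*

*Proof.* The path of a cut edge crosses the cut. For the energy, apply Cauchy–Schwarz along each path and sum. ∎

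**Lemma 2.** *Consider a multigraph on at most $n$ nodes with no cycle of length at most $2q$, where loops and parallel edges count as cycles. Its edges can be oriented with all out-degrees at most two.*

*Proof.* A subgraph of minimum degree at least three would have at least $1+3(2^q-1)>n$ nodes within distance $q$ of any one node. We can therefore repeatedly remove a node of degree at most two, orienting its remaining edges outwards. ∎

### 3.2 Assumptions and Notation

We use the model of [11], except that some users may be offline for an entire run of the protocol.

**Network model.** A set $S\subseteq V$ of users is online. Each has a private real value that may change over time. A summation reveals to its initiator the sum of the current values of their online neighbours.

**Adversarial model.** A coalition $C\subseteq S$ of honest-but-curious adversaries pools its sums. It has no auxiliary knowledge, so each update introduces a new unknown. To exclude trivial attacks, each adversary must have either zero or at least two neighbours in $S\setminus C$. After the adversaries subtract their own values, a *partial solution* is a linear combination of their sums in which exactly one unknown has a non-zero coefficient.

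**Definition 1 (Resistance).** A network is *$k$-resistant* if no coalition of at most $k$ adversaries obtains a partial solution, for any online set and any order of summations and updates.

**Convergence model.** We use the same benchmark as [11]. In each round, a uniformly random user replaces their value by the mean over themselves and their neighbours. With $d_v$ the degree of $v$, the *relaxation time* is

$$\tau(G)=\max_{x\text{ non-constant}}\ \min_{c\in\mathbb R}\ \frac{\sum_v(d_v+1)(x_v-c)^2}{\mathcal E_G(x)}.$$

This quantity governs convergence. Let $r_v=\sum_{u\sim v}(x_v-x_u)$. An update at $v$ lowers the energy by at least $r_v^2/(d_v+1)$. Since $\sum_v r_v(x_v-c)=\mathcal E_G(x)$, Cauchy–Schwarz shows that each round multiplies the expected energy by at most $1-1/(n\tau)$. Conversely, for an optimal pair $x,c$, the vector $x-c$ is an eigenvector of the expected update with exactly this eigenvalue. The protocol thus converges on a time scale of $n\tau$ rounds.

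## 4 Reconstruction and Even Cycles

Before optimising the countermeasure, we establish that short cycles really must be removed.

**Theorem 1.** *If $G$ has no even cycle of length at most $2k$, then $G$ is $k$-resistant. The converse holds whenever $n>2k$ and $G$ has diameter at least three.*

*Proof.* Suppose a coalition has a partial solution. Identify the successive values of each user, and add up the coefficients of each adversary's sums. The resulting combination still has exactly one non-zero entry. Join each adversary with a non-zero coefficient to their honest online neighbours, and discard isolated nodes.

In this non-empty bipartite graph, adversaries have degree at least two. An honest user of degree one gives a non-zero entry, so there is at most one leaf. Hence the graph has a cycle, which is even and has length at most $2k$.

For the converse, let $Z$ be a shortest even cycle, of length $2j\le2k$. We distinguish two cases.

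1. *Length four.* Suppose two nodes $c,c'$ have common neighbours $a,b$, and a further node $u$ is adjacent to exactly one of $c,c'$. With only these five users online, the difference of the sums of $c$ and $c'$ reveals the value of $u$.

   If there is no such attack, then any two nodes with two common neighbours have the same neighbours, apart from each other. Write $Z=cac'b$, and let $A=N(c)\setminus\{c'\}$ and $B=N(a)\setminus\{b\}$. The preceding observation applies to every pair in $A$ and every pair in $B$. So no edge leaves $A\cup B$, and every node of $A$ is adjacent to every other node that lies in $B$. Then $G$ has diameter at most two, a contradiction.

2. *Length at least six.* Colour $Z$ alternately with two colours. No chord joins different colours, as this would give a shorter even cycle. With only $Z$ online, either colour class therefore observes $\theta_1+\theta_2,\ \theta_2+\theta_3,\ \dots,\ \theta_j+\theta_1$. If $j$ is odd, the alternating sum is $2\theta_1$.

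   If $j$ is even, take a node $u\notin Z$ adjacent to $Z$, and let $C$ be a colour class containing a neighbour of $u$. A second neighbour in $C$ would give an even cycle of length at most $j+2<2j$. With $Z$ and $u$ online, the value of $u$ thus occurs in exactly one sum of $C$, and the alternating sum reveals it. ∎

## 5 Stretching Arbitrary Networks

We state and motivate our main theorem in Section 5.1. We partition the network into lines in Section 5.2, and regroup these into blocks in Section 5.3. Section 5.4 shows that the blocks admit short paths to a small set of nodes. Section 5.5 selects the edges and completes the proof. Finally, Section 5.6 derives upper and lower bounds on convergence.

### 5.1 Introduction to the Construction

**A small example.** Take two complete binary trees of depth $d$, join their roots, and match their leaves. One way to obtain girth greater than $2d+2$ is to remove the entire matching. Every removed edge has a short detour, but all $2^d$ detours cross the same edge. Moreover, as long as both trees remain intact, we cannot restore even one edge. A good solution must rearrange the trees in advance, to leave room for many connections.

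The following theorem shows that this can always be done, everywhere at once.

**Theorem 2.** *For every integer $g\ge3$, the graph $G$ has a spanning subgraph $H$ of girth greater than $g$ in which $G$ embeds with congestion $O(\Delta g\log^4n)$ and dilation $O(g\log^3n)$.*

**Outline.** We build $H$ one block at a time. Each block has few edges to earlier blocks, and two of those edges start far apart in the block's spanning tree. A long path through new nodes cannot close a short cycle, whatever has been built before. Each block therefore lets us add one connection where congestion is worst. We show that this one connection pays for the detours of all the block's removed edges.

We fix the parameters

$$\ell=4g+2,\qquad L=23q,\qquad \Lambda=\ell L,\qquad R=18\Lambda L.$$

### 5.2 Partitioning into Lines

Given *shifts* $s_u\ge0$, define the *height* of a node as $h(v)=\min_u(\operatorname{dist}_G(v,u)-s_u)$. The heights of adjacent nodes differ by at most one.

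**Lemma 3.** *There are shifts, a rooted spanning forest of $G$, and a partition of $V$ into paths called* lines*, with the following properties.*

- **(L1)** *The parent of $v$ has height $h(v)-1$, and each root $z$ has height $-s_z$.*
- **(L2)** *Each line $v_1,\dots,v_m$ has $m\le\Lambda$, and $v_{i+1}$ is the parent of $v_i$. Each root forms a line by itself.*
- **(L3)** *The forest path from a line to its root meets fewer than $L$ other lines. We call their number the line's* layer.
- **(L4)** *For each node $b$, at most $5q$ nodes $u$ satisfy $\operatorname{dist}_G(b,u)-s_u\le h(b)+10\Lambda$.*

*Proof.* Following [16], draw independent exponential shifts with mean $10\Lambda$. Each exceeds $21\Lambda q$ with probability at most $n^{-3}$.

For (L4) we may assume $n>5q$. Fix $b$ and consider the values $s_u-\operatorname{dist}_G(b,u)$. Condition on which $5q$ of them are largest, and on the next largest value $y$. If (L4) fails at $b$, all these $5q$ values are at most $y+10\Lambda$. By memorylessness, this has probability at most $(1-1/e)^{5q}\le n^{-3}$. With probability at least $1/2$, therefore, (L4) holds and all shifts are at most $21\Lambda q$. Fix such shifts.

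Make $v$ a root if $h(v)=-s_v$. Otherwise, its parent is the next node on a shortest path to a node attaining $h(v)$. This gives (L1). All heights lie in $[-21\Lambda q,0]$, so all depths are at most $21\Lambda q$.

At each node whose depth is not a multiple of $\Lambda$, select the edge to a child with the most descendants, if there is a child. The components of the selected edges, including single nodes, are the lines. A path to a root has at most $21q$ unselected edges whose parent has depth divisible by $\Lambda$. It has at most $q$ other unselected edges, as each of those at least doubles the number of descendants. This gives (L2) and (L3). ∎

By (L1), lines are induced paths. We will need spanning trees that keep such paths intact.

**Lemma 4.** *Let $Z$ be a connected graph of maximum degree at most $\Delta$ with no cycle longer than $\ell$. Let its nodes be partitioned into induced paths, called segments. Then $Z$ has a spanning tree that contains all segments and in which $Z$ embeds with congestion at most $6\ell\Delta$ and dilation less than $\ell$.*

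*Proof.* We proceed recursively, starting from $Z$ and an arbitrary entry node, at which we root the tree. Given a connected union $X$ of segments with entry node $x$, add the segment $P$ containing $x$. For each component $X'$ of $X-P$, add an edge from $P$ to $X'$ whose end $x'$ on $P$ is as far from $x$ along $P$ as possible. Recurse on $X'$, entering at the other end of that edge.

The dilation bound holds for any spanning tree. For the congestion, note that each non-tree edge joins some $y\in P$ to some $X'$ in one of the recursive calls. Its tree path follows $P$ from $y$ to $x'$ and then descends into $X'$.

Fix a tree edge $e$. We count the possible nodes $y$ over all tree paths through $e$. If $e$ lies on $P$, there are at most $2\ell$ possibilities. Otherwise, let $A$ consist of the last $\ell$ nodes on the path from the root up to and including $e$, or of all its nodes if there are fewer. This path traverses $P$ from $x$ to $x'$, and $x'\in A$.

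By construction, $y$ is no further from $x$ than $x'$ is. So $P$ offers at most twice as many possibilities as its stretch from $x$ to $x'$ has nodes. The stretches contained in $A$ thus offer at most $2\ell$ possibilities in total. At most one stretch lies only partly in $A$. It offers fewer than $2\ell$ possibilities, because $y$ is at distance less than $\ell$ from $x'$ along $P$.

There are thus fewer than $6\ell$ possible nodes $y$, each with at most $\Delta$ edges. ∎

### 5.3 Peeling off Blocks

For disjoint node sets $U$ and $W$, an *ear* of $(U,W)$ is a path in $G[U]$ both of whose ends have a neighbour in $W$. A single node may be an ear. The pair $(U,W)$ is *short* if all its ears have fewer than $\ell$ nodes and all cycles of $G[U]$ have at most $\ell$ nodes. Shrinking either set preserves shortness.

**Property 1.** *Let $(U,W)$ be short, and move one node $v$ from $W$ to $U$. Then all cycles still have at most $\ell$ nodes, all ears have fewer than $2\ell$ nodes, and every ear with at least $\ell$ nodes contains $v$.*

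Indeed, deleting $v$ from a cycle through $v$ leaves one ear of the old pair, and deleting it from an ear leaves at most two.

**The procedure.** We maintain a short pair $(U,W)$, where $W$ is the union of the unprocessed lines and $U$ is called the *pool*. Initially $U=\emptyset$ and $W=V$. We process the lines in order of non-increasing layer.

To process $\mathcal L=(v_1,\dots,v_m)$, let $W'=W\setminus\mathcal L$ and $i=0$. For $t=1,\dots,m$, consider the pair

$$\bigl(U\cup\{v_{i+1},\dots,v_t\},\ \ W'\cup\{v_{t+1},\dots,v_m\}\bigr).\tag{1}$$

If it has an ear $Q$ with at least $\ell$ nodes, inspect the component containing $Q$ in the graph induced by the first set. If this component has a neighbour in $W'$, stop. Otherwise, record $Q$, set $i=t$, and continue.

By Property 1, the pair (1) is short after each completed iteration. Each ear $Q$ that we find therefore contains $v_t$ and has fewer than $2\ell$ nodes. There are three possible outcomes.

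1. *The scan stops.* We construct an ear $P$ of $(U\cup\mathcal L,W')$ that meets $\mathcal L$ and has at least $\ell/2=2g+1$ nodes.

   If both ends of $Q$ have a neighbour in $W'$, take $P=Q$. If exactly one does, let $Q'=Q$. If neither does, form $Q'$ by following a shortest path in the component from a node adjacent to $W'$ to $Q$, and then following the longer side of $Q$.

   In the last two cases, $Q'$ is an ear of (1) with at least $\ell/2$ and fewer than $2\ell$ nodes. One end is adjacent to $W'$, and the other to $\{v_{t+1},\dots,v_m\}$. Extend the latter end along $\mathcal L$ to $v_m$ to obtain $P$. As $m\ge2$, the node $v_m$ has a parent, which lies in $W'$.

   We create the *crossing block* $K=P\cup\mathcal L$ and remove its nodes from the pool. Its two *anchors* are edges from the two ends of $P$ to $W'$. Note that $|K|\le\Lambda+2\ell$. Each component of $P-\mathcal L$ is an ear of $(U,W)$, so every node of $K$ is within distance $\ell$ of $\mathcal L$.

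2. *The scan completes with $i>0$.* We create the *pendant block* $K$, consisting of $v_1,\dots,v_i$ and all components of $G[U]$ adjacent to them. Each node of $K$ belonged to an inspected component, so $K$ has no neighbour in $W'$.

   The last recorded ear $Q$ lies in $K$. Both of its ends therefore have edges to $\{v_{i+1},\dots,v_m\}$, and we take one such edge at each end as the *anchors*. In particular, $i<m$. The new pool is $(U\setminus K)\cup\{v_{i+1},\dots,v_m\}$.

3. *The scan completes with $i=0$.* We create no block, and add $\mathcal L$ to the pool.

In each case, the new pool and $W'$ form a short pair.

Let $K_0$ be the final pool, and let $K_1,\dots,K_p$ be the other blocks in *reverse* order of creation. Write $V_j=K_0\cup\dots\cup K_j$. A *port* of $K_j$ is an edge with its *inner end* in $K_j$ and its *outer end* in $V_{j-1}$. Anchors are ports.

**Lemma 5.** *There are spanning trees $T_j$ of $G[K_j]$, or a spanning forest if $j=0$, with the following properties.*

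- **(B1)** *$G[K_j]$ embeds in $T_j$ with congestion at most $3\Lambda\Delta$.*
- **(B2)** *Two nodes of $K_j$ are within distance $3\Lambda$ in $T_j$ if they are adjacent in $G$, or are joined by a subpath of a line inside $K_j$, or are both inner ends of ports. In a crossing block, this holds for all pairs.*
- **(B3)** *For $j\ge1$, the block has at most $2\Lambda\Delta$ ports, and the inner ends of its anchors are at distance at least $2g$ in $T_j$.*

*Proof.* For $K_0$, apply Lemma 4 to each component, using the maximal subpaths of lines as segments. A crossing block has at most $2\Lambda$ nodes, so any spanning tree containing $P$ suffices.

Now let $K$ be a pendant block, created from the line $\mathcal L$ and the short pair $(U,W)$. Let $Y=Q\cup\{v_1,\dots,v_i\}$, so that $|Y|\le\Lambda+2\ell$. Take a spanning tree of $G[Y]$ containing $Q$. Apply Lemma 4 as above to each component $Z$ of $G[K\setminus Y]$, and attach its tree to $Y$ by one edge. All ports end on $\mathcal L$, which gives (B3). At most $2\Lambda\Delta$ edges meet $Y$, and $6\ell\le\Lambda$, which gives (B1).

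Call a node of $Z$ a *door* if it has a neighbour in $Q\cup\mathcal L$. We claim that every path in $Z$ between two distinct doors has fewer than $\ell$ nodes. Let $x,x'$ be the doors' neighbours in $Q\cup\mathcal L$. If $x=x'\in U$, the path closes to a cycle in $G[U]$.

Otherwise, note that the components of $Q-\mathcal L$ are disjoint ears of $(U,W)$. Extend the path through whichever of $x,x'$ lie in $U$, up to an end of the corresponding ear. Use opposite directions if both lie on the same ear. The result is an ear of $(U,W)$. In both cases, shortness proves the claim.

Each door is thus within tree distance $\ell$ of $Y$. Any two nodes that are doors or lie in $Y$ are then within tree distance $\Lambda+4\ell\le2\Lambda$. This covers inner ends of ports and edges that meet $Y$. Lemma 4 covers the other edges.

Finally, a subpath of a line that avoids $Y$ is contained in the tree. If the subpath meets $Y$, then each of its ends lies in $Y$ or reaches a door along it, using fewer than $\Lambda$ tree edges in total. This gives (B2). ∎

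### 5.4 Short Paths to Roots

A line may be scattered over many blocks, which makes it expensive to follow. We avoid this by switching lines at the first crossing block we meet.

**Lemma 6.** *Let $H'\subseteq G[V_{j-1}]$ contain $T_0,\dots,T_{j-1}$, and suppose the ends of every edge of $G[V_{j-1}]$ are within distance $3\Lambda$ in $H'$. For the outer end $c$ of either anchor of $K_j$, there is a root $z$ with*

$$\operatorname{dist}_{H'}(c,z)\le R\qquad\text{and}\qquad\operatorname{dist}_G(c,z)-s_z\le h(c)+2\Lambda.$$

*Proof.* Call a node *intact* if its line was processed after the creation of $K_j$, or if it entered the pool in the step that created $K_j$. The node $c$ is intact. Intact nodes lie in $V_{j-1}$, and their ancestors are intact.

Let $x$ be an intact node on a line $\mathcal L$. We show how to reach an intact node $y$ that is the last node of a line whose layer is no greater than that of $\mathcal L$.

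If $\mathcal L$ created a crossing block, let $y$ be the last node of $\mathcal L$, and apply (B2).

Otherwise, let $x'$ be the first node at or after $x$ on $\mathcal L$ that entered the pool. Reaching $x'$ takes at most one subpath in a pendant block and one edge of $G$, so at most $6\Lambda$ steps in $H'$. Let $u$ be the first node at or after $x'$ on $\mathcal L$ that belongs to a crossing block.

The nodes from $x'$ up to but excluding $u$, or up to the end of $\mathcal L$ if there is no $u$, all lie in one block. Indeed, they entered the pool together, no crossing block takes any of them, and pendant blocks take only entire components of the pool.

If there is no $u$, let $y$ be the last node of $\mathcal L$. Otherwise, we reach $u$ in another $6\Lambda$ steps. Its block was created by a line $\mathcal L'$ processed after $\mathcal L$, and we let $y$ be the last node of $\mathcal L'$.

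In all cases, $\operatorname{dist}_{H'}(x,y)\le15\Lambda$. Moreover, $G$ has a walk from $x$ to $y$ in which all but at most $\ell$ steps go from child to parent. The exceptional steps are those from $u$ to $\mathcal L'$.

If $y$ is not a root, we move to its parent in at most $3\Lambda$ steps, which lowers the layer, and repeat. Starting from $c$, we reach a root $z$ after at most $L$ repetitions and $18\Lambda L=R$ steps.

Let the corresponding walk in $G$ have $a$ parent steps and $b\le\ell L=\Lambda$ other steps. Then $-s_z=h(z)\le h(c)-a+b$. Hence $a+b-s_z\le h(c)+2\Lambda$. ∎

### 5.5 Selecting the Edges

Let

$$B=2\Lambda\Delta,\qquad D=8qR,\qquad\omega=1040q^2B.$$

We build graphs $H_j$ on $V_j$, starting from $H_0=T_0$. Edges inside $K_j$ are routed along $T_j$. Each port that we reject receives a *detour* in $H_{j-1}$. The *price* of an edge of $G$ is $(1+1/\omega)^r$, where $r$ is the number of detours that have used it so far. The price of a walk is the sum over its edges.

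Step $j$ uses the prices at the start of that step. For ports $f,f'$ of $K_j$, let $\operatorname{cost}_d(f,f')$ be the lowest price of a walk in $H_{j-1}$ of length at most $d$ between their outer ends, or $\infty$ if there is none. Two ports, possibly equal, are *rivals* if their outer ends are within distance $g$ in $H_{j-1}$. They are *far* if their inner ends are at distance at least $g$ in $T_j$.

1. *Choose a pair.* Let $f,f'$ be rivals maximising $\operatorname{cost}_{3D}$, and call the maximum $\lambda_j$. By (B3), some anchor $e$ is far from $f$, and some anchor $e'$ is far from $f'$. We have
$$\lambda_j\le\operatorname{cost}_D(f,e)+\operatorname{cost}_D(e,e')+\operatorname{cost}_D(e',f').$$
The middle term is zero if $e=e'$, and otherwise $e,e'$ are far. So one of these three pairs is far and has $\operatorname{cost}_D\ge\lambda_j/3$. This is the *chosen pair*. Its two ports and the path between them in $T_j$ form the *link* of step $j$.

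2. *Add edges.* Add $T_j$ and the chosen pair. Every new cycle contains the link, so has length greater than $g$. Then consider the other ports one by one, and add each unless it closes a cycle of length at most $g$. This gives $H_j$.

3. *Route the ports.* Added ports route themselves. A rejected port has a path of length less than $g$ from its outer end to its inner end. The first port on that path is an added rival. Route the rejected port along $T_j$ to this rival, across the rival, and then along a cheapest path of length at most $3D$ in $H_{j-1}$. This last part is the detour. Its price is at most $\lambda_j$.

Each $H_j$ has girth greater than $g$. The ends of each edge of $G[V_j]$ are within distance $3\Lambda$ in $H_j$, so Lemma 6 applies at every step.

It remains to bound the congestion. Let $\Pi$ be the total price of all edges at the end of the construction.

**Lemma 7.** *For every $\lambda>0$, at most $130q\,\Pi/\lambda$ steps have $\lambda_j\ge\lambda$.*

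*Proof.* Let $J$ be the set of these steps, and let $\mu=\lambda/(24q)$. In this proof we use the final prices, which are at least the prices at any earlier time. We (1) bound the number of relevant roots, (2) group the ends of the links, and (3) show that the links form no short cycle on the groups.

1. *Count roots.* For $j\in J$, let $S_j$ be a path in $H_{j-1}$ of length at most $g$ between the outer ends of $f$ and $f'$. Its price is at least $\lambda$. A maximal node-disjoint family of these paths therefore has at most $\Pi/\lambda$ members. Mark one node on each member.

   Every $S_j$ meets a member. By (B2), the outer end $c$ of an anchor of $K_j$ is thus within distance $2g+3\Lambda+2\le4\Lambda$ of a marked node $b$. The root $z$ that Lemma 6 assigns to $c$ satisfies
$$\operatorname{dist}_G(b,z)-s_z\le4\Lambda+h(c)+2\Lambda\le h(b)+10\Lambda.$$
   By (L4), at most $5q\Pi/\lambda$ roots arise in this way.

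2. *Form groups.* Each $j\in J$ has two *terminals*, the outer ends of its chosen pair. We treat terminals as distinct even if they are the same node. Each terminal starts a path in $H_{j-1}$ of length at most $R$. If its port is $f$ or $f'$, we take $S_j$, and otherwise we take the path from Lemma 6. The terminal's *stub* is the longest initial part of this path with price less than $\mu$.

   Consider the terminals in order of increasing $j$. If a terminal's stub meets the stub of an earlier *leader*, it joins the group of one such leader. Otherwise, it becomes the leader of a new group. Leaders have node-disjoint stubs, so there are at most $n$ groups.

   If a leader's stub is its entire path, then it ends in a root, because $S_j$ has price greater than $\mu$. There are at most $5q\Pi/\lambda$ such leaders. Every other leader's stub has price at least $\mu$ once extended by its next edge. Each edge lies in at most two of these extended stubs, so there are at most $2\Pi/\mu$ other leaders. In total, there are at most $53q\Pi/\lambda$ groups.

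3. *Exclude short cycles.* Links are edge-disjoint, so at most $\Pi/\mu=24q\Pi/\lambda$ of them have price at least $\mu$. Represent each remaining step of $J$ by an edge between the groups of its terminals.

   Suppose this multigraph has a cycle of length at most $2q$, and let $j$ be the latest step on it. We connect the terminals of $j$ by going around the rest of the cycle. To pass through a group, we use parts of three stubs: those of the two terminals and that of their leader. To pass between groups, we use a link.

   These links precede step $j$, and leaders come no later than their group members. The walk therefore lies in $H_{j-1}$. It consists of fewer than $8q$ pieces, each of length at most $R$ and price less than $\mu$. So its length is at most $D$ and its price is less than $\lambda/3$. This contradicts the choice of the pair in step $j$.

By Lemma 2, the multigraph has at most $106q\Pi/\lambda$ edges. Adding the expensive links gives the claim. ∎

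*Proof of Theorem 2.* Let $H=H_p$. Its girth exceeds $g$, and every route has length at most $3D+3\Lambda+1=O(gq^3)$.

By Lemma 7, the $i$th largest of the $\lambda_j$ is at most $130q\Pi/i$. Hence

$$\sum_j\lambda_j\le130q\Pi(1+\ln n)\le260q^2\Pi.$$

Step $j$ has at most $B\le\omega$ detours, and $(1+1/\omega)^r-1\le2r/\omega$ for $0\le r\le\omega$. The step therefore raises the total price by at most $2B\lambda_j/\omega$. Summing over all steps gives

$$\Pi\le|E|+\frac{520q^2B}{\omega}\,\Pi=|E|+\frac\Pi2.$$

Thus $\Pi\le2|E|\le n^2$. Since $(1+1/\omega)^\omega\ge2$, no edge lies on more than $2q\omega$ detours.

Apart from detours, an edge carries only routes of its own block, of which there are at most $5\Lambda\Delta$ by (B1) and (B3). The congestion is at most $2q\omega+5\Lambda\Delta=O(\Delta gq^4)$. ∎

*Remark 1.* The only step not evidently polynomial is the search for an ear with between $\ell$ and $2\ell$ nodes. With colour-coding [2], the construction takes expected time $2^{O(g)}n^{O(1)}$, which is polynomial for $g=O(\log n)$.

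### 5.6 Impact on Convergence

By Lemma 1, the graph $H$ of Theorem 2 retains an $\Omega(1/(\Delta g\log^4n))$ fraction of every cut, and

$$\mathcal E_H\le\mathcal E_G\le\kappa\,\mathcal E_H,\qquad\kappa=O(\Delta g^2\log^7n).\tag{2}$$

In particular, every Laplacian eigenvalue is preserved within a factor $\kappa$. For averaging, only the ratio between degrees matters.

**Corollary 1.** *Let $G$ have minimum degree $\delta$. For every $k\ge1$, it has a $k$-resistant spanning subgraph $H$ with*

$$\tau(H)=O\!\left(\frac\Delta\delta\,(k+\log n)^2\log^7n\right)\tau(G).$$

*Proof.* Apply Theorem 2 with $g=2(k+q)$. Then $H$ is $k$-resistant by Theorem 1. Orient $H$ as in Lemma 2. For any $y\in\mathbb R^V$, each edge $u\to v$ satisfies $y_u^2+y_v^2\le3y_u^2+2(y_u-y_v)^2$. Summing gives

$$\sum_v(\deg_H(v)+1)\,y_v^2\le7\|y\|^2+2\mathcal E_H(y).$$

Given $x$, let $y=x-c$, with $c$ the minimiser in the definition of $\tau(G)$. By (2),

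$$(\delta+1)\|y\|^2\le\tau(G)\,\mathcal E_G(x)\le\kappa\,\tau(G)\,\mathcal E_H(x).$$

Hence $\tau(H)\le2+7\kappa\tau(G)/(\delta+1)$. The first term is absorbed because $\tau(G)\ge1/2$. ∎

We now show that no resistant subgraph does substantially better in general. The *expansion* $\phi(H)$ is the minimum, over sets $A$ with $0<|A|\le n/2$, of the number of edges leaving $A$ divided by $|A|$.

**Theorem 3.** *Let $H$ be a connected $k$-resistant graph with maximum degree at most three and $n>\max(2k,10)$ nodes. Then*

$$\tau(H)=\Omega\!\left(\min\left(n,\frac{k^2}{\log^2n}\right)\right)\qquad\text{and}\qquad\frac1{\phi(H)}=\Omega\!\left(\min\left(n,\frac k{\log n}\right)\right).$$

*Proof.* As $n>10$, the diameter $d$ is at least three. By Theorem 1, all even cycles are longer than $2k$. Consider the fundamental cycles of a breadth-first search tree, each of which has length at most $2d+1$.

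Suppose these cycles are edge-disjoint. Then the cut defined by any tree edge contains at most two edges of $H$. Some tree edge has at least $(n-1)/3$ nodes on either side. This cut and its indicator vector show that $1/\phi(H)$ and $\tau(H)$ are both $\Omega(n)$.

Otherwise, two fundamental cycles share a path with at least one edge. Their symmetric difference is a third cycle, and one of the three is even. All three have length at most $4d$, so $d>k/2$.

A ball with at most $n/2$ nodes grows by a factor of at least $1+\phi(H)/3$ when its radius increases by one. Hence $d=O(\log n/\phi(H))$, which gives the second bound.

Alon and Milman [1] show that a graph with maximum degree $\Delta$ and second-smallest Laplacian eigenvalue $\alpha$ has diameter at most $2\lceil\sqrt{2\Delta/\alpha}\,\log_2n\rceil$. Since $\tau(H)\ge1/\alpha$, this gives the first bound. ∎

Now let $G$ be a cubic expander, so that $\tau(G)$ and $1/\phi(G)$ are bounded, and let $k\le\sqrt n$. By Theorem 3, every connected $k$-resistant spanning subgraph is slower than $G$ by a factor $\Omega(k^2/\log^2n)$. By Lemma 1, every embedding in such a subgraph has congestion $\Omega(k/\log n)$.

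The other dependencies in Theorem 2 are also needed. A cycle of length $g$ requires dilation $g-1$. For $g\ge2q$, Lemma 2 allows at most $2n$ edges, so a $\Delta$-regular graph requires congestion at least $\Delta/4$.

## 6 Conclusion

We studied the cost of preventing reconstruction attacks by removing edges. When users may be offline, resistance amounts to the absence of short even cycles. We proved that every network can be stretched to any girth with congestion and dilation nearly linear in that girth. For networks of bounded degree ratio, the worst-case slowdown for resisting $k\le\sqrt n$ adversaries is therefore $k^2$, up to logarithmic factors.

Several questions remain. Firstly, our constants and logarithmic factors are large, and we do not know whether a bound polynomial in $\Delta$ and $g$ holds independently of $n$. Secondly, the construction is centralised, and we have shown it to be efficient only for logarithmic girth. Thirdly, the stretched network may have leaves, whose summations are among the trivial attacks that the adversarial model excludes. Finally, we inherit the syntactic notion of privacy from [11], which protects neither linear relations between values nor protocols whose update rule gives the adversaries additional equations.
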